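# How much memory replaces the extra-steps for systems of equilibrium problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method without the extra-steps solves one convex program per bifunction and iteration, and remembers old iterates in place of a second program. We determine how many vectors such a method, with fixed coefficients, must store to find a common solution of $N$ problems. If the bifunctions are evaluated at convex combinations of earlier outputs, the answer is $N+1$, with or without a hybrid projection step. For unconstrained variational inequalities it is $2$ for every $N$. One linear inequality constraint raises it to $\max\{N,2\}$, even if the operators may be evaluated everywhere, and on bounded sets a hybrid step lowers it to $2$ again. We also disprove the convergence of a cyclic hybrid algorithm proposed by Hieu.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given bifunctions $f_1,\dots,f_N:C\times C\to\mathbb R$, we look for a point of
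$$F=\{x^*\in C:\ f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N\},$$
and we assume throughout that $F\neq\emptyset$. The basic operation is the *program*
$$\Pi_i(u,v)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f_i(u,y)+\tfrac12\|v-y\|^2\Big\}$$
with *base point* $u$ and *centre* $v$. For a system of variational inequalities [2], we have $f_i(x,y)=\langle A_ix,y-x\rangle$ and $\Pi_i(u,v)=P_C(v-\lambda A_iu)$.

The extragradient method [6, 14] solves two programs per bifunction and carries only $x_n$ to the next iteration. Following Popov [13] and Malitsky and Semenov [8], Hieu [5, Algorithm 1] removed the second program:
$$y^i_{n+1}=\Pi_i(y^i_n,x_n)\quad(i=1,\dots,N),\qquad x_{n+1}=P_{C_n\cap Q_n}(x_0).\tag{1}$$
Here $C_n$ is an intersection of half-spaces and
$$Q_n=\{h\in H:\langle x_0-x_n,h-x_n\rangle\le0\}.$$
Apart from the anchor $x_0$ and some scalars, (1) stores $N+1$ vectors.

Hieu also proposed two variants in which all the problems share one old output. The first keeps the output farthest from $x_n$ [5, Algorithm 2]. The second [5, Remark 4] is cyclic:
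$$\begin{cases}y_{n+1}=\Pi_{[n]}(y_n,x_n),\qquad [n]=(n\bmod N)+1,\\ C_n=\{h:\|y_{n+1}-h\|^2\le\|x_n-h\|^2+\epsilon_n\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0).\end{cases}\tag{2}$$
The estimate behind (1) needs the base point of $f_i$ to be an output of $f_i$ itself, so it covers neither variant. In fact (2) fails for every choice of $\epsilon_n$ (Corollary 2). This raises a question: *can $N$ problems share the memory that replaces their extra-steps, and if not, how many vectors are needed?*

We answer it for two classes, defined in Section 2. In a *linear scheme* every update is a fixed linear combination. In a *hybrid scheme*, such as (1) or (2), the centre $x_n$ may be moved by a nonlinear rule. The least number of stored vectors is as follows.

| Setting | Linear | Hybrid |
|---|---|---|
| Monotone Lipschitz operators, $C=H$ | $2$ | $2$ |
| Monotone Lipschitz operators on $H$, general $C$ | $\max\{N,2\}$ | $2$ (given a bound on $\operatorname{diam}C$) |
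| Bifunctions on $C\times C$, base points formed by convex combinations | $N+1$ | $N+1$ |

Thus (1) is optimal in its own setting. The three entries equal to $2$ all come from the sweep
$$y^i_{n+1}=P_C(x_n-\lambda A_iu^i_n),\qquad u^{i+1}_n=u^i_n+x_n-y^i_{n+1}\quad(i=1,\dots,N).$$
For $C=H$ it reads $u_n^{i+1}=u_n^i+\lambda A_iu_n^i$, so every step has the "wrong" sign. It thereby evaluates the inverse of a product of resolvents explicitly.

The closest earlier results concern the minimal lifting of splitting methods for a zero of a *sum* of $N$ monotone operators. Ryu [15] (for $N=3$) and Malitsky and Tam [10] showed that $N-1$ vectors are needed with one resolvent per operator. Morin, Banert and Giselsson [11] included forward evaluations, with convergence for cocoercive operators. We borrow from these papers the fixed-coefficient model and the idea of studying its fixed-point equations. Their bounds do not transfer. A zero of a sum need not be a common zero, and with resolvents a common zero requires only one vector, since the resolvents can be composed.

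Feng et al. [3] showed that optimistic gradient and negative momentum methods can diverge in periodic bilinear games with a common equilibrium, while the extragradient method converges. Theorem 1 gives a convergent single-call method for such games when the period is known. Shugart and Altschuler [16] use negative steps for a single saddle problem, by a different mechanism that treats the two players asymmetrically.

## 2. Preliminaries

We use the following conditions on a bifunction $f$.

- **(A1)** $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$, for all $x,y\in C$.
- **(A2)** $f(x,y)+f(y,h)\ge f(x,h)-c_1\|x-y\|^2-c_2\|y-h\|^2$ for all $x,y,h\in C$, where $c_1,c_2>0$.
- **(A3)** If $w_n\in C$, $w_n\rightharpoonup p$ and $\liminf f(w_n,h)\ge0$ for all $h\in C$, then $f(p,h)\ge0$ for all $h\in C$.
- **(A4)** Each $f(x,\cdot)$ is convex and subdifferentiable on $C$.

Condition (A3) follows from the weak continuity assumed in [5]. For operators we use one further condition.

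- **(B)** $A:H\to H$ is $L$-Lipschitz, and $f(x,y)=\langle Ax,y-x\rangle$ satisfies (A1) and (A3) on $C$.

By Minty's lemma, monotone Lipschitz operators satisfy (B), and under (B) the solution set is closed and convex. Also, (B) implies (A1)–(A4) with $c_1=c_2=L/2$.

**Definition 1.** A *linear scheme with $m$ vectors* stores $z=(z_1,\dots,z_m)\in H^m$. One iteration computes $y_i=\Pi_i(u_i,v_i)$ for $i=1,\dots,N$, with step sizes $\lambda_i>0$. It then returns a point $x$ and replaces $z$ by $z^+$. The vectors $u_i,v_i,x,z_k^+$ are linear forms in $(z,y)$ with fixed real coefficients, and $u_i,v_i$ do not involve $y_i,\dots,y_N$. We write
$$z^+=Tz+Ky,\qquad u=\Gamma z+\Lambda y,\tag{3}$$
where $\Lambda$ is strictly lower triangular.

**Definition 2.** A *hybrid scheme with $m$ vectors* stores a point $x$, initially $x_0$, and $z\in H^{m-1}$. Every centre is the current $x$. The relations (3) hold up to additional terms that are linear in the values taken by $x$ during the iteration. After any program, a deterministic rule may change $x$. The rule may use all points computed so far and the constants of the problem class, but has no other access to $C$ or the $f_i$.

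The scheme is *safe* if always $\|x-x^*\|\le\|x_0-x^*\|$ for all $x^*\in F$.

Fejér monotone rules are safe, and so is any rule that maintains $F\subset Q_n$. Our lower bounds allow the rule unlimited memory. The rules in our algorithms keep only $x_0$ between iterations.

By (3), the outputs of iteration $n-k$ enter the base points of iteration $n$ with coefficient matrix
$$W_0=\Lambda,\qquad W_k=\Gamma T^{k-1}K\quad(k\ge1).$$

**Definition 3.** A scheme is *feasible* if all $W_k$ have nonnegative entries and every row sum of $\sum_kW_k$ is at most $1$.

This holds whenever the base points are kept in $C$ by forming convex combinations of earlier outputs and starting points, as in (1) and (2).

The first lemma is the optimality condition of a program; see [5, Lemma 4].

**Lemma 1.** *Let $y=\Pi_i(u,v)$ and $h\in C$. Under (A4), for $u\in C$,*
$$\langle v-y,y-h\rangle\ge\lambda\big(f_i(u,y)-f_i(u,h)\big).\tag{4}$$
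*Under (B), for every $u\in H$,*
$$\langle v-y,y-h\rangle\ge\lambda\langle A_iu,y-h\rangle\ge\lambda\langle A_iy,y-h\rangle-\lambda L\|u-y\|\,\|y-h\|.\tag{5}$$

**Lemma 2.** *Assume (B). Let $\{x_n\}$ be bounded and $y^i_{n+1}=\Pi_i(u_n^i,x_n)$. If $u_n^i-x_n\to0$ and $y_{n+1}^i-x_n\to0$ for all $i$, then every weak cluster point of $\{x_n\}$ lies in $F$.*

*Proof.* By (5), $\liminf f_i(y^i_{n+1},h)\ge0$ for all $h\in C$. Apply (A3) along a weakly convergent subsequence. ∎

**Lemma 3** (Opial [12]). *If $\|x_n-x^*\|$ converges for each $x^*\in F$ and all weak cluster points of $\{x_n\}$ lie in $F$, then $\{x_n\}$ converges weakly to a point of $F$.*

**Lemma 4** (Haugazeau [4]; see [1]). *Let $F$ be closed and convex, and let $x_{n+1}=P_{C_n\cap Q_n}(x_0)$ with closed convex sets $C_n\supset F$. Then $\{x_n\}$ is well defined and bounded, $F\subset Q_n$, and $x_{n+1}-x_n\to0$. If all its weak cluster points lie in $F$, then $x_n\to P_F(x_0)$.*

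## 3. Convergence analysis

Throughout this section, $g_n^i=x_n-y^i_{n+1}$ and $\theta=\lambda L$. For a fixed $x^*\in F$ we put $\rho_n=\|x_n-x^*\|$.

**Algorithm 1** (two vectors). **Initialization.** Take $x_0,s_0\in H$ and $\lambda>0$.

**Step 1.** Put $u_n^1=s_n$. For $i=1,\dots,N$ compute
$$y^i_{n+1}=P_C(x_n-\lambda A_iu_n^i),\qquad u_n^{i+1}=u_n^i+g_n^i.$$
Let $b_n=\sum_ig_n^i=u_n^{N+1}-s_n$ and $\sigma_n=\sum_i\|g_n^i\|^2$.

**Step 2.** Find $x_{n+1}$ by one of the following rules, chosen in advance.

- (a) For $C=H$: $x_{n+1}=x_n-\frac12b_n$.
- (b) For $C=H$: $x_{n+1}=P_{C_n\cap Q_n}(x_0)$, where
$$C_n=\{h:\|s_n-h\|^2+\sigma_n\le\|u_n^{N+1}-h\|^2\}.$$
- (c) For $\operatorname{diam}C\le D$: choose an index $j$ that maximizes $\eta_n^i=\|g_n^i\|^2-\theta D\|u_n^i-y^i_{n+1}\|$ over $i$. Put $x_{n+1}=P_{C_n\cap Q_n}(x_0)$, where
$$C_n=\{h:\langle g_n^j,x_n-h\rangle\ge\eta_n^j\}.$$

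**Step 3.** Put $s_{n+1}=x_{n+1}-b_n$, increase $n$, and return to Step 1.

Only $x_n$ and $s_n$ pass to the next iteration, and the sweep needs a number of work vectors independent of $N$. In (b) and (c), the set $C_n\cap Q_n$ is given by two linear inequalities.

**Lemma 5.** *Assume (B) and put $q=(1+\theta)^N-1$. Then*
$$\|b_n-b_{n-1}\|\le q\|s_n-s_{n-1}\|+\frac{2q}{\theta}\|x_n-x_{n-1}\|.\tag{6}$$
*If $C=H$, the last term can be omitted, and*
$$\|s_n-x^*\|^2+\sigma_n\le\|s_n+b_n-x^*\|^2.\tag{7}$$

*Proof.* Let $\Sigma_i=\sum_{j\le i}\|g_n^j-g_{n-1}^j\|$. Then $\|u_n^i-u_{n-1}^i\|\le\|s_n-s_{n-1}\|+\Sigma_{i-1}$. Since $P_C$ is nonexpansive,
$$\Sigma_i\le(1+\theta)\Sigma_{i-1}+\theta\|s_n-s_{n-1}\|+2\|x_n-x_{n-1}\|.$$
Iterating from $\Sigma_0=0$ gives (6).

If $C=H$, then $g_n^i=\lambda A_iu_n^i$, so the term in $x$ is absent. Moreover, (A1) gives $\langle g_n^i,u_n^i-x^*\rangle\ge0$. Hence $\|u_n^{i+1}-x^*\|^2\ge\|u_n^i-x^*\|^2+\|g_n^i\|^2$, and summing over $i$ gives (7). ∎

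**Theorem 1.** *Let $C=H$, let all $A_i$ satisfy (B), and let $(1+\lambda L)^N\le4/3$. With rule (a), $\{x_n\}$ converges weakly to a point of $F$.*

*Proof.* Let $n\ge2$ and $\delta_n=\|b_n-b_{n-1}\|$. By (7) and $x_n=s_n+b_{n-1}$,
$$2\langle b_n,x_n-x^*\rangle\ge\sigma_n-\|b_n\|^2+2\langle b_n,b_{n-1}\rangle=\sigma_n+\|b_{n-1}\|^2-\delta_n^2.$$
Since $\|b_n\|^2\le\frac32\|b_{n-1}\|^2+3\delta_n^2$, it follows that
$$2\rho_{n+1}^2=2\rho_n^2-2\langle b_n,x_n-x^*\rangle+\tfrac12\|b_n\|^2\le2\rho_n^2-\sigma_n-\tfrac14\|b_{n-1}\|^2+\tfrac52\delta_n^2.$$
We have $\|s_n-s_{n-1}\|\le\frac12\|b_{n-1}\|+\delta_{n-1}$ and $q\le\frac13$. So Lemma 5 gives $\frac92\delta_n^2\le\frac14\|b_{n-1}\|^2+\delta_{n-1}^2$. Adding the two inequalities,
$$2\rho_{n+1}^2+2\delta_n^2\le2\rho_n^2+\delta_{n-1}^2-\sigma_n.$$
Thus $\rho_{n+1}^2+\delta_n^2$ is nonincreasing and $\sum\sigma_n<\infty$. Consequently $g_n^i$, $b_n$, $\delta_n$ and $u_n^i-x_n$ tend to zero, and $\rho_n$ converges. Lemmas 2 and 3 finish the proof. ∎

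With constraints, (7) is no longer available. Rule (c) works for another reason: once problem $i$ is satisfied, the shared memory automatically serves problem $i-1$.

**Theorem 2.** *Let all $A_i$ satisfy (B), and let $(1+\lambda L)^N<2$. With rule (b) or (c), Algorithm 1 is safe and $\{x_n\}$ converges strongly to $P_F(x_0)$.*

*Proof.* For rule (b), $F\subset C_n$ by (7). For rule (c), (5) and (A1) give
$$\langle g_n^i,y^i_{n+1}-x^*\rangle\ge-\theta D\|u_n^i-y^i_{n+1}\|.$$
This says that $\langle g_n^i,x_n-x^*\rangle\ge\eta_n^i$, so again $F\subset C_n$. By Lemma 4, the scheme is safe, $\{x_n\}$ is bounded, and $x_{n+1}-x_n\to0$.

Step 3 and (6) now give $\|s_{n+1}-s_n\|\le q\|s_n-s_{n-1}\|+o(1)$ with $q<1$. Therefore
$$u_n^{N+1}-x_{n+1}=s_n-s_{n+1}\to0.\tag{8}$$
For rule (b), the inclusion $x_{n+1}\in C_n$ and (8) give $\sigma_n\to0$, and hence $u_n^i-x_n\to0$ for all $i$.

For rule (c), the vectors $g_n^i$ are bounded, and $x_{n+1}\in C_n$ gives $\max_i\eta_n^i\le\|g_n^j\|\,\|x_n-x_{n+1}\|$. Since $u_n^i-y_{n+1}^i=u_n^{i+1}-x_n$, we obtain
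$$\|g_n^i\|^2\le\theta D\|u_n^{i+1}-x_n\|+o(1)\qquad(i=1,\dots,N).$$
So $u_n^{i+1}-x_n\to0$ implies $g_n^i\to0$, and then $u_n^i-x_n\to0$. By (8), this downward induction starts at $i=N$.

In both cases Lemmas 2 and 4 give the result. ∎

The next algorithm is a feasible linear scheme for general bifunctions. For $N=1$ it is of the golden ratio type of [7, 17].

**Algorithm 2** ($N+1$ vectors). **Initialization.** Take $x_0\in H$, $y_0^i\in C$, $\lambda>0$, and weights $\alpha_i>0$ with sum $1$.

**Step 1.** Compute $y^i_{n+1}=\Pi_i(y_n^i,x_n)$ for $i=1,\dots,N$.

**Step 2.** Put $x_{n+1}=\frac12\big(x_n+\sum_i\alpha_iy^i_{n+1}\big)$, increase $n$, and return to Step 1.

Its modification for operators does not store $y_n^N$, but reconstructs it approximately. A tilde denotes the arithmetic mean over $i=1,\dots,N-1$.

**Algorithm 3** ($N$ vectors, $N\ge2$). In Algorithm 2 take $\alpha_N=\frac12$ and $\alpha_i=\frac1{2(N-1)}$ for $i<N$. Replace the base point of the last program by
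$$u_n^N=2x_n+2\tilde y_{n+1}-3\tilde y_n.$$

We equip $H^N$ with the inner product $[a,b]=\sum_i\alpha_i\langle a^i,b^i\rangle$ and its norm $|\cdot|$, and identify $H$ with the diagonal. The orthogonal projection onto the diagonal is $\bar a=\sum_i\alpha_ia^i$. Put $\gamma_n=|g_n|$ and $d_n=y_{n+1}-y_n$. In both algorithms $x_{n+1}=x_n-\frac12\bar g_n$, so for $n\ge1$,
$$d_n=g_{n-1}-\tfrac12\bar g_{n-1}-g_n,\qquad|y_n-x_n|\le\gamma_{n-1},\qquad|d_n|\le\gamma_n+\gamma_{n-1}.\tag{9}$$

**Lemma 6.** *Let $\Delta_n=[g_{n-1},d_n]-[g_n,y_{n+1}-x^*]$. For both algorithms and $n\ge1$,*
$$\rho_{n+1}^2\le\rho_n^2-\tfrac14\gamma_n^2-\tfrac12|g_n-g_{n-1}|^2+\Delta_n.$$

*Proof.* By (9),
$$\begin{aligned}[g_n,x_n-x^*]&=\gamma_n^2+\gamma_{n-1}^2-\tfrac12\|\bar g_{n-1}\|^2-[g_{n-1},g_n]-\Delta_n\\&\ge\tfrac12\gamma_n^2+\tfrac12|g_n-g_{n-1}|^2-\Delta_n.\end{aligned}$$
Insert this into $\rho_{n+1}^2=\rho_n^2-[g_n,x_n-x^*]+\frac14\|\bar g_n\|^2$. ∎

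**Theorem 3.** *Let all $f_i$ satisfy (A1)–(A4), and let $\kappa:=3\lambda(c_1+c_2)<1$. Then the sequence $\{x_n\}$ of Algorithm 2 converges weakly to a point of $F$.*

*Proof.* The first two estimates are those of [5]. By (4) and (A1), $\langle g_n^i,y^i_{n+1}-x^*\rangle\ge\lambda f_i(y_n^i,y^i_{n+1})$. Applying (4) to the previous program with $h=y^i_{n+1}$, and then (A2), gives
$$\langle g^i_{n-1},d_n^i\rangle\le\lambda f_i(y_n^i,y^i_{n+1})+\lambda c_1\|d^i_{n-1}\|^2+\lambda c_2\|d_n^i\|^2.\tag{10}$$
Hence $\Delta_n\le\lambda c_1|d_{n-1}|^2+\lambda c_2|d_n|^2$.

By (9), $|d_n|^2\le\frac32|g_n-g_{n-1}|^2+\frac34\gamma_{n-1}^2$. As $\kappa<1$,
$$\tfrac12|g_n-g_{n-1}|^2\ge\lambda(c_1+c_2)|d_n|^2-\tfrac\kappa4\gamma_{n-1}^2.$$
By Lemma 6, $V_n=\rho_{n+1}^2+\frac\kappa4\gamma_n^2+\lambda c_1|d_n|^2$ therefore satisfies $V_n\le V_{n-1}-\frac{1-\kappa}4\gamma_n^2$. Thus $g_n$, $d_n$ and $y_n-x_n$ tend to zero, and $\rho_n$ converges.

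Now (10) gives $\liminf f_i(y_n^i,y^i_{n+1})\ge0$, and (4) gives $\liminf f_i(y_n^i,h)\ge0$ for every $h\in C$. Apply (A3) and Lemma 3. ∎

**Theorem 4.** *Let all $A_i:H\to H$ be monotone and $L$-Lipschitz, and let $\lambda L\le1/200$. Then the sequence $\{x_n\}$ of Algorithm 3 converges weakly to a point of $F$.*

*Proof.* Let $u_n\in H^N$ collect the base points, and put $e_n=(0,\dots,0,2\tilde g_n)$. Step 2 gives $y_n^N=4x_n-2x_{n-1}-\tilde y_n$ for $n\ge1$. Hence
$$y_n-u_n=e_n-e_{n-1},\qquad|e_n|\le2\gamma_n.\tag{11}$$
Let $\mathbf A=(A_1,\dots,A_N)$ act componentwise. Put $a_n=\lambda(\mathbf Au_n-\mathbf Ax^*)$ and $\beta_n=[a_n,e_n]$. By (5),
$$[g_n,y_{n+1}-x^*]\ge\lambda[\mathbf Au_n,d_n]+\lambda[\mathbf Au_n,y_n-x^*],\qquad[g_{n-1},d_n]\le\lambda[\mathbf Au_{n-1},d_n].$$
Using first $y_n^i\in C$ and $x^*\in F$, and then monotonicity,
$$\lambda[\mathbf Au_n,y_n-x^*]\ge[a_n,y_n-x^*]\ge[a_n,e_n-e_{n-1}].$$
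We sum by parts, as in [9]:
$$\Delta_n\le\beta_{n-1}-\beta_n+[a_n-a_{n-1},e_{n-1}-d_n].$$
For $n\ge2$ we have $u_n-u_{n-1}=d_{n-1}-e_n+2e_{n-1}-e_{n-2}$. So (9), (11) and Lemma 6 give
$$\rho_{n+1}^2+\beta_n\le\rho_n^2+\beta_{n-1}-\tfrac14\gamma_n^2+\theta(2\gamma_n+5\gamma_{n-1}+3\gamma_{n-2})(\gamma_n+3\gamma_{n-1}).\tag{12}$$
Also $|u_n-x_{n+1}|\le\frac52\gamma_n+3\gamma_{n-1}$, whence
$$|\beta_n|\le2\theta\gamma_n\big(\rho_{n+1}+\tfrac52\gamma_n+3\gamma_{n-1}\big)\le\theta\big(\rho_{n+1}^2+9\gamma_n^2+3\gamma_{n-1}^2\big).\tag{13}$$

Sum (12) over $2\le n\le k$. By the Cauchy–Schwarz inequality, its last terms total at most $40\theta\sum_{n=0}^k\gamma_n^2$. With (13), we find that
$$(1-\theta)\rho_{k+1}^2+\big(\tfrac14-49\theta\big)\sum_{n=0}^k\gamma_n^2$$
is bounded independently of $k$. Hence $\{\rho_n\}$ is bounded, $\sum\gamma_n^2<\infty$, and $\beta_n\to0$. By (12), $\rho_{n+1}^2+\beta_n$ is nonincreasing up to summable errors, so $\rho_n$ converges. Finally $u_n-x_n\to0$, and Lemmas 2 and 3 apply. ∎

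## 4. Lower bounds

Fix any $L>0$, however small. A *test system* is a system of variational inequalities in a finite-dimensional space $H$ such that the $A_i$ are affine, monotone and $L$-Lipschitz, $F\ne\emptyset$, and $C$ is either $H$ or a closed half-space. A linear scheme *solves* it if $\operatorname{dist}(x_n,F)\to0$ from every initial state.

For a linear scheme put $g_i=v_i-y_i$, $\mathbf 1=(1,\dots,1)$, and
$$S=\{(z,y)\in\mathbb R^{m+N}:Tz+Ky=z\}.$$
Note that $\dim S\ge N$. For a Euclidean space $E$, let $S\otimes E$ be the set of solutions of the same equations in $E^{m+N}$.

A system is *consistent* with such a solution if $y_i=P_C(v_i-\lambda_iA_iu_i)$ for all $i$. In that case $z$ is a fixed point of the iteration. If the scheme solves the system, the returned point $x$ must then lie in $F$.

Call a scheme *reduced* if there is no $z\ne0$ in $\mathbb R^m$ such that $Tz=z$ and all the forms $u_i,v_i,x$ vanish at $(z,0)$. If such a $z$ exists, the scheme descends to $\mathbb R^m/\mathbb Rz$. This lowers $m$ and changes neither the programs, nor the returned points, nor the matrices $W_k$. So it suffices to prove lower bounds for reduced schemes.

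The next lemma is the main tool.

**Lemma 7.** *Let a linear scheme solve all test systems. Let $(z,y)\in S\otimes E$, let $p,\ell\in E$, and put $c=\max_j\langle\ell,y_j\rangle$. Call the index $i$ loose if*
$$\langle\ell,y_i\rangle=c\ne\langle\ell,u_i\rangle.$$
*Suppose that $\langle g_i,u_i-p\rangle\ge0$ for every $i$ that is not loose. Then no index is loose, and $g=0$. For $\ell=0$ it suffices that the scheme solve the test systems with $C=H$.*

*Proof.* Identify $E$ with $E\times\{0\}\subset H=E\times\mathbb R$. For $R\ge1$ put
$$x^*=(p,R),\qquad\nu=\Big(\ell,\frac{c-\langle\ell,p\rangle}R\Big),\qquad C=\{h:\langle\nu,h-x^*\rangle\le0\}.$$
For $h\in E$ we have $\langle\nu,h-x^*\rangle=\langle\ell,h\rangle-c$. So all $y_i$ lie in $C$, and those with a loose index lie on its boundary. If $\ell=0$, then $C=H$.

Put $\mu_i=0$ if $i$ is not loose. Otherwise choose $\mu_i\in\mathbb R$, independent of $R$, with
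$$\langle g_i,u_i-p\rangle+\mu_i(\langle\ell,u_i\rangle-c)>0.$$
Let $a_i=g_i+\mu_i\nu$ and $q_i=u_i-x^*$. Then $\langle a_i,q_i\rangle\ge0$, strictly if $i$ is loose. Define
$$M_ih=\frac{\langle a_i,q_i\rangle h+\langle q_i,h\rangle a_i-\langle a_i,h\rangle q_i}{\|q_i\|^2},\qquad\lambda_iA_ih=M_i(h-x^*)-|\mu_i|\nu.$$
The map $M_i$ is a nonnegative multiple of the identity plus a skew map. It satisfies $M_iq_i=a_i$ and $\|M_i\|\le3\|a_i\|/R=O(1/R)$. Also $\lambda_iA_ix^*=-|\mu_i|\nu$, so $x^*\in F$. For large $R$ we therefore have a test system. It is consistent with $(z,y)$, because
$$v_i-\lambda_iA_iu_i=y_i+(|\mu_i|-\mu_i)\nu$$
projects to $y_i$. Hence the returned point $x\in E$ lies in $F$.

If some $i$ were loose, $A_i$ would be strongly monotone, and $F=\{x^*\}$ would miss $E$. So no index is loose, and we may repeat the construction with $\ell=0$. Then $0=\lambda_iA_ix=g_i+M_i(x-u_i)$ for all large $R$. Letting $R\to\infty$ gives $g_i=0$. ∎

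**Lemma 8.** *Let a linear scheme solve all test systems with $C=H$, and let $(z,y)\in S$. If $u\in\mathbb R\mathbf 1$, then $g=0$. If $g=0$, then $u=x\mathbf 1$.*

*Proof.* The first claim is Lemma 7 with $E=\mathbb R$, $\ell=0$ and $p=u_1$. For the second, fix $i$ and take $C=H=\mathbb R$, $A_ih=L(h-u_i)$, and $A_j=0$ for $j\ne i$. This system is consistent with $(z,y)$, and $F=\{u_i\}$. ∎

We first show that the sequential order in Algorithm 1 is essential. Every parallel scheme has $\Lambda=0$.

**Theorem 5.** *A linear scheme with $\Lambda=0$ that solves all test systems with $C=H$ has $m\ge N+1$.*

*Proof.* For $C=H$, the vector $g_i=\lambda_iA_iu_i$ does not depend on the centre. Since $(z,y)\mapsto(z,g)$ is a linear bijection, we can express $z^+$ and $x$ through $(z,g)$. So we may assume that $v=0$ and $y=-g$, and that the scheme is reduced.

If $(z,y)\in S$ has $u=0$, then $y=0$ and $x=0$ by Lemma 8, and hence $z=0$. Thus $(z,y)\mapsto\Gamma z$ is injective on $S$. As $\dim S\ge N$, it maps $S$ onto $\mathbb R^N$, and $m\ge N$.

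Suppose that $m=N$. If $Ky=0$, then $(0,y)\in S$, so $y=0$. Hence $K$ is invertible. Take $(\hat z,\hat y)\in S$ with $\Gamma\hat z=\mathbf 1$. By Lemma 8, $\hat y=0$ and $x(\hat z,0)=1$. In particular, $T\hat z=\hat z$.

Put $a=K^{-1}\hat z\ne0$, and let $J$ be the rotation of $\mathbb R^2$ through a right angle. For small $\delta>0$, the operators given by $\lambda_iA_i=-\delta a_iJ$ form a test system with $F=\{0\}$. From the state $\hat z\otimes h=(\hat z_1h,\dots,\hat z_mh)$ we get
$$u_i=h,\qquad y_i=\delta a_iJh,\qquad z^+=\hat z\otimes(I+\delta J)h,\qquad x=h+\delta\,x(0,a)Jh.$$
So $\|x\|\ge\|h\|$, and each iteration multiplies $\|h\|$ by $\sqrt{1+\delta^2}$. This is a contradiction. ∎

**Corollary 1.** *Every linear scheme that solves all test systems with $C=H$ has $m\ge2$.*

*Proof.* Setting $A_2=\dots=A_N=0$ gives a linear scheme for one problem, and such a scheme has $\Lambda=0$. ∎

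The main lower bound shows that a single half-space prevents the sharing of memory.

**Theorem 6.** *A linear scheme that solves all test systems has $m\ge\max\{N,2\}$. If it is feasible, then $m\ge N+1$.*

*Proof.* Assume that the scheme is reduced.

*Step 1: for $(z,y)\in S$, we have $g=0$ if and only if $y\in\mathbb R\mathbf 1$, and in that case $u=y=x\mathbf 1$.*

Let $y=c\mathbf 1$. Apply Lemma 7 with $E=\mathbb R$, $\ell=1$ and $p=c$. An index that is not loose has $u_i=c$, so the hypothesis holds, and $g=0$.

Conversely, let $g=0$. Then $u=x\mathbf 1$ by Lemma 8. By Lemma 7, no index is loose for $\ell=1$ or for $\ell=-1$. So $\max_jy_j=x=\min_jy_j$.

*Step 2: $S$ is parametrized by $y$.*

If $Tz=z$, then $(z,0)\in S$, and all of $u,v,x$ vanish there by Step 1. So $z=0$, and $I-T$ is invertible. On $S$ we thus have $u=Uy$ and $g=Gy$, where $y\in\mathbb R^N$ is arbitrary and
$$U=\Lambda+\Gamma(I-T)^{-1}K.$$
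By Step 1, $U\mathbf 1=\mathbf 1$ and $\ker G=\mathbb R\mathbf 1$.

*Step 3: any $N-1$ rows of $G$ are linearly independent.*

Suppose that the rows other than the $i$-th are dependent. Their common kernel has dimension at least $2$, so it contains some $y\notin\mathbb R\mathbf 1$. For this $y$, we have $g_i\ne0$ and $g_j=0$ for $j\ne i$. This contradicts Lemma 7 with $\ell=0$ and $p=u_i$.

*Step 4: $U=I$.*

Take $E=\mathbb R^N$ and the element of $S\otimes E$ in which $y_j$ is the $j$-th unit vector. Then $u_j$ and $g_j$ are the $j$-th rows of $U$ and $G$. Fix $i\ne k$. By Step 3, there is $p\in E$ with $\langle g_j,u_j-p\rangle=0$ for all $j\ne i$.

Put $\ell=-y_k$. Then $c=0=\langle\ell,y_i\rangle$ and $\langle\ell,u_i\rangle=-U_{ik}$. If $U_{ik}\ne0$, then $i$ is loose while the hypothesis of Lemma 7 holds, which is impossible. So $U$ is diagonal, and $U\mathbf 1=\mathbf 1$ gives $U=I$.

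*Step 5: counting.*

Now $\Gamma(I-T)^{-1}K=I-\Lambda$ has rank $N$, so $m\ge N$. With Corollary 1, this proves the first claim.

Let the scheme be feasible. For small $|t|$,
$$\sum_{k\ge0}t^kW_k=\Lambda+t\Gamma(I-tT)^{-1}K.\tag{14}$$
The left side is analytic for $|t|<1$ and continuous up to $t=1$. The right side is rational and regular at $t=1$. Hence $\sum_kW_k=U=I$. All $W_k$ are nonnegative and $W_0=\Lambda$ has zero diagonal, so $\Lambda=0$. Theorem 5 gives $m\ge N+1$. ∎

**Remark 1.** The bound $m\ge N$ used only consistent systems. Each of them can be cut off by a large ball and then rescaled, which preserves $L$. So this bound also holds for schemes that are only required to work on convex sets of diameter at most $D$. The saving in Theorem 2 is therefore due to the hybrid step and not to boundedness.

For hybrid schemes we use a planar example. Fix an index $i$ and numbers $r,R>0$, and put
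$$C=\operatorname{conv}\{(0,0),(r,0),(0,R)\},\qquad A_i(t,\tau)=L(\tau-R,-t),\qquad A_j\equiv(1,0)\quad(j\ne i).\tag{15}$$

**Lemma 9.** *The operators in (15) are monotone and $L$-Lipschitz. We have $(0,R)\in F$ and $0\notin F$, and $F=\{(0,R)\}$ if $N\ge2$. For the centre $(\xi,0)$:*

i. *a program with index $j\ne i$ returns $(\min\{r,\max\{0,\xi-\lambda_j\}\},0)$;*

ii. *the program with index $i$ and base point $(t,0)$ returns $(r,0)$, provided that $t\ge0$ and*
$$\lambda_iLR(r-t)\ge r(r-\xi).\tag{16}$$

*Proof.* The linear part of $A_i$ is skew, with norm $L$. For $j\ne i$, the solution set of problem $j$ is the vertical edge of $C$. On this edge,
$$\langle A_i(0,\tau),(r,0)-(0,\tau)\rangle=Lr(\tau-R),$$
which is negative for $\tau<R$, while $A_i(0,R)=0$. This proves the claims about $F$. Claim i is immediate.

For ii, let $w=(\xi+\lambda_iLR-r,\ \lambda_iLt)$ be the difference between the point being projected and $(r,0)$. By (16), $\langle w,(-r,R)\rangle\le0$. As $t\ge0$, also $\langle w,(-r,0)\rangle\le0$. So $w$ is normal to $C$ at $(r,0)$. ∎

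**Theorem 7.** *Let a feasible hybrid scheme with $m\le N$ be safe for all systems of affine monotone $L$-Lipschitz operators on triangles. Then there is such a system, on an arbitrarily small triangle containing $0$, for which $0\notin F$ but the scheme started at $x_0=0$, $z=0$ never moves $x$.*

*Proof.* Put $\omega_i=\sum_k(W_k)_{ii}\le1$. If all $\omega_i$ equal $1$, then all $W_k$ are diagonal and $\Lambda=0$. For small $t>0$, the left side of (14) then has rank $N$, while the right side has rank at most $m-1$. This is impossible, so $\omega_i<1$ for some $i$.

Use (15) with this $i$ and with $r\le\lambda_iLR(1-\omega_i)$. We claim that, as long as $x=0$, problem $i$ returns $(r,0)$ and all others return $0$. Indeed, by induction each base point of problem $i$ is $(t,0)$ with $0\le t\le\omega_ir$, so (16) holds with $\xi=0$.

The mirror image of (15) in the horizontal axis produces the same points and has the solution $(0,-R)$. The rule cannot distinguish the two systems. By safety, its first move must satisfy both $\|x-(0,R)\|\le R$ and $\|x+(0,R)\|\le R$. This forces $x=0$. ∎

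**Remark 2.** If $m=1$, then $u_1=0$ as long as $x=0$. The mirror argument then applies with $i=1$, without feasibility. It also applies to $C=\mathbb R^2$, with the same $A_1$ and with $A_j=0$ for $j\ne1$. So safe hybrid schemes need at least two vectors in every row of the table.

The bound $N+1$ of Theorem 7 is attained by (1), under the hypotheses of [5, Theorem 1]. The first cut of (1) should be omitted, since the estimate that justifies a cut needs one earlier program. This completes the table.

**Corollary 2.** *Let $N\ge2$ and $\lambda,L>0$, and take (15) with $r\le\lambda LR$. Start (2) from $x_0=x_1=y_0=y_1=0$. Whatever the numbers $\epsilon_n$, either some $C_n\cap Q_n$ is empty, or $\operatorname{dist}(x_n,F)\ge R$ for all $n$.*

*Proof.* We show by induction that $x_n=(\xi_n,0)$ and $y_n=(t_n,0)$, with $0\le\xi_{n-1}\le\xi_n$ and $t_n\ge0$.

If $[n]\ne i$, Lemma 9.i gives $y_{n+1}=(t_{n+1},0)$ with $0\le t_{n+1}\le\min\{r,\xi_n\}$. If $[n]=i$, then either $n=1$ or $[n-1]\ne i$. In both cases $t_n\le\min\{r,\xi_n\}$, so (16) holds and $y_{n+1}=(r,0)$.

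The sets $C_n$ and $Q_n$ therefore restrict only the first coordinate, and $x_{n+1}$, if defined, lies on the horizontal axis. If $\xi_n>0$, then $x_{n+1}\in Q_n$ gives $\xi_{n+1}\ge\xi_n$. If $\xi_n=0$, then $Q_n=\mathbb R^2$ and $C_n=\{(t,\tau):2t_{n+1}t\ge t_{n+1}^2-\epsilon_n\}$, so $\xi_{n+1}\ge0$. Since $F=\{(0,R)\}$, the claim follows. ∎

**Remark 3.** Some restriction on the coefficients is unavoidable, since a method with a counter can lend one memory to the problems in turn. For feasible safe hybrid schemes whose coefficients vary in a prescribed way, this costs time.

To see this, call a base point of problem $i$ *pure* if earlier outputs of problem $i$ have total weight $1$ in it. In any one iteration, the pure base points are linearly independent forms in the earlier outputs, and they lie in the span of the $m-1$ stored forms. If $k(m-1)<N$, some problem therefore has no pure base point during the first $k$ iterations. The proof of Theorem 7 then gives a system on which $x$ does not move during those iterations.

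**Remark 4.** Our lower bounds do not cover memories selected from the data, as in [5, Algorithm 2], or rules that read the values $f_i(u,y)$. They concern storage, and we make no claim that Algorithm 1 is fast. Its step size is of order $1/(NL)$, whereas those of Algorithms 2 and 3 do not depend on $N$. We do not know whether two vectors allow a step size independent of $N$.
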